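# SPURIOUS FACTORS CREATED BY FACTOR-MODEL IMPUTATION OF BLOCK-WISE MISSING DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Missing blocks can be filled in using loadings estimated from the complete cases. We ask how many factors the resulting matrix contains. We consider $n$ subjects, $q$ variables, a fixed set of missing patterns, $r$ factors that are strong in every source, and sub-Gaussian errors independent of the missingness. Let $n_1\to\infty$ be the number of complete cases, and let $N=nq/(n+q)$. When $n_1=o(N)$, imputation adds $r(m-1)$ normalized eigenvalues of order $1/n_1$, where $m-1$ is the affine dimension of the set of incomplete patterns. The new factors are products of the true factors with the missingness indicators. We find the exact threshold for $n_1$, of order $N/\log N$, below which the Bai–Ng criterion selects them. For Gaussian white noise and proportional dimensions, we also count the spurious outliers at a fixed missing rate. The extra factors can destroy prediction. If $q\asymp n$, $n_1=o(\sqrt n)$, and the patterns overlap sparsely, the risk of imputed factor regression diverges at least as fast as $n/n_1^2$, although it vanishes when $r$ factors are used. If each source is observed by some incomplete group, a projection of the loadings removes the spurious factors.

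*Key words and phrases:* Block-wise missing data, factor regression, information criterion, number of factors, phase transition, spurious factor.

## 1. Introduction

Factor models offer a convenient way to complete multi-source data. In the imputed factor regression of Zhang, Tang and Qu (2020), the loadings are estimated from the complete cases, and each incomplete subject is projected onto them. A second factor model is then fitted to the completed matrix and used for prediction. Its dimension is chosen by applying the criterion of Bai and Ng (2002) to that matrix.

Related imputation methods are studied by Bai and Ng (2021), Cahan, Bai and Ng (2023), Xiong and Pelger (2023), Liu, Tian and Tang (2026), and Zheng, De and Kunisky (2026). In particular, the tall-project method of Cahan, Bai and Ng (2023) performs the same imputation on the transposed matrix. For choosing the number of factors, Jin, Miao and Su (2021) use cross-validation with randomly missing entries. Zeng, Zeng and Zhu (2026) give an imputation-free estimator for independently missing entries. They warn that imputation errors may affect the eigenvalues, and they compare imputation-based estimators numerically.

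To our knowledge, however, the number of factors in the imputed matrix has not been determined. Zhang, Tang and Qu (2020) treat this number as known in their theory, noting that a consistent estimate would suffice. One might expect a consistent imputation to preserve it. One might also expect a few surplus factors to be harmless, as in the complete-data settings of Moon and Weidner (2015) and Liao et al. (2026).

We show that both expectations fail, even with strong factors and data missing completely at random. Within a source, the observed rows follow the true loadings, whereas all imputed rows share the same estimated loadings. This acts like a structural break, and breaks in loadings are known to inflate the number of factors (Breitung and Eickmeier (2011)). Here the break is random, shrinks to zero, and is created by the analysis itself.

Under the conditions in Section 2, we obtain the following results. We identify the spurious factors, their limiting eigenvalues, and the threshold at which they are selected. For Gaussian white noise, we show that spurious outliers can persist when a positive fraction of the subjects is complete, with a transition of the type found by Baik, Ben Arous and Péché (2005). For sparsely overlapping patterns and $q\asymp n$, we prove that selecting the spurious factors can make the prediction risk diverge. Finally, we show that a projection adapted from Liu, Tian and Tang (2026) removes them, provided that each source is observed by some incomplete group.

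Section 2 describes the setting, and Section 3 states the results. Section 4 works out two designs, and Section 5 discusses limitations. The Supplementary Material contains the proofs.

## 2. Background

### 2.1. Data structure and conditions

The predictors and responses satisfy
$$Z=W\Lambda^\top+E,\qquad Y=W\alpha+\varepsilon,$$
where $W$ is $n\times r$ and $\Lambda$ is $q\times r$. We take $Z$ to be the matrix that enters the imputation step, and do not model earlier screening or standardization.

The columns form $K$ sources, with $q_i$ variables in source $i$. The rows form $k\ge2$ groups. Group $j$ has $n_j$ subjects and observes the set of sources $O_j$. Group 1 is complete, and $O_2,\dots,O_k$ are distinct nonempty proper subsets. Put $o_{ji}=1\{i\in O_j\}$. Subscripts select groups and sources, as in $Z_j$, $Z_{ji}$, $Z_{jO}$, $W_j$, and $\Lambda_O$. Define
$$m=\operatorname{rank}\{(1,o_{j1},\dots,o_{jK}):2\le j\le k\},\qquad m^*=\min(k-1,2K),\qquad N=\frac{nq}{n+q}.$$
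Then $m\le m^*$, and $m\ge2$ whenever there are at least two incomplete patterns.

We condition on $W$ and on the group memberships. Thus, missingness may depend on the factors, but not on the errors.

**(C1)** The number $r$ and the patterns are fixed, and $n_1,q\to\infty$. We have $n_j/n\to\pi_j$, with $\pi_j>0$ for $j\ge2$. For every $j$ and $i$, $W_j^\top W_j/n_j\to\Sigma_j\succ0$, and $\Lambda_i^\top\Lambda_i/q$ has a positive definite limit.

**(C2)** $E=\Xi\Psi^{1/2}$, where $\Xi$ has independent, uniformly sub-Gaussian entries with mean zero and variance one. The eigenvalues of $\Psi$ are bounded away from zero and infinity, and $\operatorname{tr}(\Psi_{ii})/q\to\tau_i>0$.

**(C3)** $\varepsilon$ is independent of $E$, with mean zero and covariance $\sigma^2I$, where $\sigma>0$ and $\alpha$ are fixed. An independent test subject has predictors $z=\Lambda w+e$. Here $\mathbb E\|w\|^2$ is bounded, and $e$ is independent of $w$, with mean zero and covariance $\Psi$.

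We write $P_A$ for the projection onto the column space of $A$, and $P_A^\perp=I-P_A$. Matrix norms and matrix $O_p$ terms refer to the operator norm, unless marked otherwise.

### 2.2. Imputed factor regression

Let $U_1$ contain the leading $r$ left singular vectors of $Z_1$, and put $\widetilde\Lambda=Z_1^\top U_1/\sqrt{n_1}$. The imputed matrix $\widehat Z$ retains the observed blocks and sets
$$\widehat Z_{ji}=Z_{jO_j}\widetilde\Lambda_{O_j}(\widetilde\Lambda_{O_j}^\top\widetilde\Lambda_{O_j})^{-1}\widetilde\Lambda_i^\top,\qquad i\notin O_j.\tag{2.1}$$
We use the true $r$ in this step, because it can be estimated consistently from $Z_1$. None of the effects below is caused by a misspecified imputation model.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\widehat Z\widehat Z^\top/(nq)$. For a fixed $t_{\max}\ge rm^*$, the estimator $\widehat r$ minimizes
$$IC(t)=\log\Big(\sum_{l>t}\mu_l\Big)+t\,\frac{\log N}{N},\qquad 0\le t\le t_{\max}.$$
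We also consider the estimator $\widehat r_{ER}$ of Ahn and Horenstein (2013), which maximizes $\mu_t/\mu_{t+1}$ over $1\le t\le t_{\max}$.

Given $t$, let $U$ contain the leading $t$ left singular vectors of $\widehat Z$. Put $\widehat\Lambda=\widehat Z^\top U/\sqrt n$ and $\widehat\alpha=U^\top Y/\sqrt n$. For a test subject with pattern $O$, Zhang, Tang and Qu (2020) predict
$$\widehat y=z_O^\top b,\qquad b=\widehat\Lambda_O(\widehat\Lambda_O^\top\widehat\Lambda_O)^{-1}\widehat\alpha.\tag{2.2}$$
Its risk is $\mathcal R_O(t)=\mathbb E\{(\widehat y-\alpha^\top w)^2\mid E\}$. We set the risk to infinity if the inverse does not exist.

## 3. Main Results

### 3.1. Spectrum of the imputed matrix

Let $G$ be the $kr\times r$ matrix with blocks $(\pi_j\Sigma_j)^{1/2}$, and let $J_i=\operatorname{diag}(0,o_{2i}I_r,\dots,o_{ki}I_r)$. Define
$$\Theta=P_G^\perp\Big(\sum_{i=1}^K\tau_i\,J_iG\Sigma_1^{-1}G^\top J_i\Big)P_G^\perp .$$
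Let $\mathcal F\subset\mathbb R^n$ consist of the vectors that vanish on group 1 and equal $W_j(c_0+\sum_io_{ji}c_i)$ on each group $j\ge2$, for some $c_0,\dots,c_K\in\mathbb R^r$. This space has dimension $rm$. It is spanned by the factors and their interactions with the missingness indicators.

**Theorem 1.** *Assume* (C1) *and* (C2).

(i) *The eigenvalues $\mu_1,\dots,\mu_r$ are of exact order one in probability, and*
$$\mu_{r+1}=O_p(n_1^{-1}+N^{-1}),\quad \mu_{rm+1}=O_p(n_1^{-2}+N^{-1}),\quad \mu_{rm^*+1}=O_p(N^{-1}).$$

(ii) *If $n_1=o(N)$, then $\Theta$ has exactly $r(m-1)$ positive eigenvalues $\theta_1\ge\dots\ge\theta_{r(m-1)}$, and*
$$n_1\mu_{r+l}\xrightarrow{p}\theta_l,\qquad l=1,\dots,r(m-1).$$
*Moreover, the projection onto the leading $rm$ left singular vectors of $\widehat Z$ equals $P_{\mathcal F}+o_p(1)$.*

(iii) *Suppose further that all $\Sigma_j$ are equal, as when data are missing completely at random. Let $o$ equal $(o_{j1},\dots,o_{jK})$ with probability $\pi_j$. Then the $\theta_l$ are the positive eigenvalues of $\{\sqrt{\tau_i\tau_{i'}}\operatorname{Cov}(o_i,o_{i'})\}_{i,i'\le K}$, each repeated $r$ times.*

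In case (iii), the scree plot of the imputed data thus contains a principal component analysis of the missingness indicators. The limits do not involve the loadings, so stronger true factors do not help.

### 3.2. Selected number of factors

Put $\bar\tau=\sum_{j,i}\pi_jo_{ji}\tau_i$.

**Theorem 2.** *Assume* (C1) *and* (C2), *and let $n_1\log N/N\to c\in[0,\infty]$. The following hold with probability tending to one.*

(i) *If $c=\infty$, then $\widehat r=r$.*

(ii) *If $0<c<\infty$ and no $\theta_l$ equals $c\bar\tau$, then $\widehat r=r+\#\{l:\theta_l>c\bar\tau\}$.*

(iii) *If $c=0$, then $rm\le\widehat r\le rm^*$. If also $m=k-1$ or $n_1^2\log N/N\to\infty$, then $\widehat r=rm$.*

(iv) *If $n_1/\sqrt N\to\infty$, then $\widehat r_{ER}=r$. If $n_1/\sqrt N\to0$ and $m=k-1$, then $\widehat r_{ER}=rm$.*

Hence, for every design with at least two incomplete patterns, $\widehat r$ is consistent when $c>\theta_1/\bar\tau$ and inconsistent when $c<\theta_1/\bar\tau$.

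### 3.3. A fixed missing rate

Methods such as that of Onatski (2010) look for any eigenvalue separated from the noise bulk. Such eigenvalues can occur even when $\pi_1>0$.

**(C4)** $\pi_1>0$, $q_i/n\to\gamma_i\in(0,\infty)$, and $E$ has independent $N(0,1)$ entries.

Let $E^\circ$ be $E$ with zeros in the missing blocks, and let $\mathcal H=n^{-1/2}\begin{pmatrix}0&E^\circ\\E^{\circ\top}&0\end{pmatrix}$. We use two known facts on Gaussian matrices with a block variance profile (Shlyakhtenko (1996); Bandeira, Boedihardjo and van Handel (2023)). First, $\|\mathcal H\|$ converges in probability to the right endpoint $x_+$ of its limiting spectral distribution. Second, for $x>x_+$, the averages of the diagonal entries of $(xI-\mathcal H)^{-1}$ over source $i$ and over group $j$ converge in probability to positive limits $g_i(x)$ and $h_j(x)$. These form the analytic solution, asymptotic to $1/x$ at infinity, of
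$$\frac1{g_i}=x-\sum_j\pi_jo_{ji}h_j,\qquad \frac1{h_j}=x-\sum_i\gamma_io_{ji}g_i.\tag{3.1}$$
Define
$$C(x)=P_G^\perp\sum_{i=1}^K\gamma_ig_i(x)\big\{J_i+J_iG(\pi_1\Sigma_1)^{-1}G^\top J_i\big\}P_G^\perp.$$

**Theorem 3.** *Assume* (C1) *and* (C4). *Let $x>x_+$ not be an eigenvalue of $C(x)$. With probability tending to one, the number of singular values of $\widehat Z$ above $x\sqrt n$ equals $r$ plus the number of eigenvalues of $C(x)$ above $x$.*

Section 4.2 gives the resulting threshold in closed form for one design.

### 3.4. Consequences for prediction

Let $O$ be an incomplete pattern, and let $O^+$ be the union of the incomplete patterns that meet it. Let $d_i$ count the incomplete patterns containing source $i$. We call $O$ *sparsely overlapping* if at least one of the following holds:

(a) $O$ is disjoint from the other incomplete patterns, and $m\ge4$;

(b) $m>1+2\sum_{i\in O^+}(1+d_i)$.

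Case (a) covers four or more single-source cohorts linked by complete cases. Case (b) covers, for example, the rotating design $\{1,2\},\{2,3\},\dots,\{K-1,K\}$ for large enough $K$.

**Theorem 4.** *Assume* (C1)–(C3).

(i) *For every pattern $O$, $\mathcal R_O(r)=O_p(n_1^{-1}+N^{-1})$.*

(ii) *Let $q\asymp n$, $n_1=o(n)$, and let $O$ be sparsely overlapping. For every fixed $t\ge rm$,*
$$1/\mathcal R_O(t)=O_p(n_1^2/n).$$
*In particular, if $n_1=o(\sqrt n)$, then $\mathcal R_O(r)\to0$, whereas $\mathcal R_O(\widehat r)\to\infty$ in probability.*

The reason is that some combination of the spurious factors has almost no loading on the sources in $O$. The predictor (2.2) nevertheless estimates it from those sources. The theorem does not contradict the results of Zhang, Tang and Qu (2020), which assume a known $r$. It shows that their data-driven procedure can behave quite differently.

### 3.5. Removing the spurious factors

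By Theorem 4(i), keeping the complete-case estimate of $r$ restores consistency. The imputed matrix can also be repaired. Let $\widehat P_i$ project onto the leading $r$ right singular vectors of the submatrix containing all observed rows of source $i$. Replace $\widetilde\Lambda_i$ by $\widehat P_i\widetilde\Lambda_i$ in (2.1), and call the result $\overline Z$. This is a version of the anchor projection of Liu, Tian and Tang (2026), with the complete cases as the anchor. Our contribution is its effect on the spectrum.

**Theorem 5.** *Suppose that every source belongs to some incomplete pattern.*

(i) *Under* (C1) *and* (C2), *$\|\overline Z-W\Lambda^\top\|=O_p(\sqrt n+\sqrt q)$, however slowly $n_1$ grows. Both $\widehat r$ and $\widehat r_{ER}$, computed from $\overline Z$, are consistent. If* (C3) *also holds, the resulting risk is $O_p(1/N)$ for every pattern.*

(ii) *Under* (C1) *and* (C4), *for each $x>x_+$, exactly $r$ singular values of $\overline Z$ exceed $x\sqrt n$, with probability tending to one.*

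## 4. Examples

In both examples, the sources have equal sizes, the incomplete groups have equal sizes, $\Psi=I$, and all $\Sigma_j$ are equal.

### 4.1. Design I

Take $K=4$ with all 14 incomplete patterns, as in the first simulation of Zhang, Tang and Qu (2020), and let $\pi_1=0$. Then $m=5$, $\tau_i=1/4$, and $\bar\tau=1/2$. The indicators have variance $1/4$ and covariance $-1/28$. Thus, $\theta_l$ takes the value $1/14$ with multiplicity $3r$, and $1/28$ with multiplicity $r$. Theorem 2 gives
$$\widehat r\xrightarrow{p}\begin{cases}r,&c>1/7,\\4r,&1/14<c<1/7,\\5r,&0<c<1/14.\end{cases}$$
That simulation uses 160 training subjects, of whom about 16 or more are complete. It therefore has $n_1\log N/N$ of about $1/2$ or more, and we would not expect it to show the effect.

### 4.2. Design II

Suppose that each incomplete subject observes exactly one of $K\ge2$ sources, so that $m=k-1=K$. When $\pi_1=0$, we have $\theta_l=1/K^2$ and $\bar\tau=1/K$. Hence, $\widehat r$ converges to $Kr$ if $c<1/K$, and to $r$ if $c>1/K$. If $K\ge4$, $q\asymp n$, and $n_1=o(\sqrt n)$, both selection rules give a diverging risk.

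Now assume (C4), with $\pi=\pi_1$ and $q/n\to\gamma$. By symmetry, all $g_i$ equal a common $g$. With $\zeta=x/(\gamma g)>1$, the equations (3.1) reduce to
$$x^2=\psi(\zeta):=\gamma\zeta+\frac{\pi\zeta}{\zeta-1}+\frac{(1-\pi)\zeta}{K\zeta-1}.$$
This is a generalized Marchenko–Pastur equation. Therefore, $x_+^2=\min_{\zeta>1}\psi(\zeta)$, and $\zeta(x)$ is the largest root (Silverstein and Choi (1995)). Put
$$\lambda=\frac1K+\frac{1-\pi}{K^2\pi}.$$
Then $C(x)=(x\lambda/\zeta)P_G^\perp(\sum_iJ_i)P_G^\perp$. Its nonzero eigenvalues are $x\lambda/\zeta$, with multiplicity $r(K-1)$, and $x\pi\lambda/\zeta<x$. By Theorem 3, spurious outliers occur exactly when
$$\lambda>1\quad\text{and}\quad\frac{\pi}{(\lambda-1)^2}+\frac{1-\pi}{(K\lambda-1)^2}<\gamma.$$
In that case, $r(K-1)$ eigenvalues of $\widehat Z\widehat Z^\top/n$ converge to $\psi(\lambda)$.

For $K=2$ and $\gamma=1$, the condition is exactly $\pi<1/5$. At $\pi=0.1$, the outliers converge to about $3.46$, while the bulk ends at about $2.45$. The threshold rises to $1/3$ as $\gamma\to\infty$.

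## 5. Discussion

A correctly specified and consistent imputation need not preserve the number of factors. When complete cases are scarce, the completed matrix contains interactions between the factors and the design. Standard selection rules can mistake these for signal.

Several points remain open. When $m<m^*$ and $n_1=O(\sqrt{N/\log N})$, we only place $\widehat r$ between $rm$ and $rm^*$. We have no upper bound matching Theorem 4(ii), and that result does not cover densely overlapping patterns, such as those of Design I. We also do not treat weak factors, selection effects from screening, or iterative imputation without complete cases.

## Supplementary Material

Write $a=\sqrt n+\sqrt q\asymp\sqrt{nq/N}$ and $s=\sqrt{nq/n_1}$.

### S1. Preliminaries

Conditions (C1) and (C2) give $\|E\|=O_p(a)$, $\|E_1\|=O_p(\sqrt q+\sqrt{n_1})$, and
$$\|E_{1i}\Lambda_i\|=O_p(\sqrt{qn_1}),\qquad \|E_{1i}E_{1i}^\top-\operatorname{tr}(\Psi_{ii})I\|=O_p(\sqrt{qn_1}+n_1).\tag{S.1}$$
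The first bound in (S.1) is a second-moment calculation. The second follows from the Hanson–Wright inequality, applied to $\|E_{1i}^\top u\|^2$, and a union bound over a net of unit vectors $u$ (Vershynin (2018)).

**Lemma 1.** *We have $\|P_{U_1}-P_{W_1}\|=O_p(q^{-1/2})$. Put $H=W_1^\top U_1/\sqrt{n_1}$. Then*
$$L:=\widetilde\Lambda H^{-1}=\Lambda+\Delta,\qquad \Delta=E_1^\top U_1H^{-1}/\sqrt{n_1},$$
*where $\|\Delta\|=O_p(\sqrt{q/n_1}+1)$ and $\Delta_i^\top\Lambda_i=O_p(\sqrt q)$. If $n_1=o(q)$, then $(n_1/q)\Delta_i^\top\Delta_i\xrightarrow{p}\tau_i\Sigma_1^{-1}$.*

*Proof.* By (S.1),
$$Z_1Z_1^\top-\operatorname{tr}(\Psi)I=W_1\Lambda^\top\Lambda W_1^\top+O_p(n_1\sqrt q).$$
The nonzero eigenvalues of the leading term have order $n_1q$, so the Davis–Kahan theorem gives the first claim. Hence, $HH^\top\xrightarrow{p}\Sigma_1$. The remaining claims follow from $\widetilde\Lambda=\Lambda H+E_1^\top U_1/\sqrt{n_1}$ and the bounds above. ∎

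Formula (2.1) is unchanged when $L$ replaces $\widetilde\Lambda$. For every $j$, with $O=O_j$, put $F_j=Z_{jO}L_O(L_O^\top L_O)^{-1}$. Then
$$\widehat Z=FL^\top+R,\tag{S.2}$$
where $R_{jO}=Z_{jO}P_{L_O}^\perp$ and $R$ vanishes on the missing blocks. By Lemma 1,
$$F_j-W_j=(E_{jO}-W_j\Delta_O^\top)L_O(L_O^\top L_O)^{-1}=O_p(a/\sqrt q+\sqrt n/n_1).\tag{S.3}$$

Let $D_i$ be the diagonal indicator of the incomplete subjects who observe source $i$. An observed block equals $W_jL_i^\top-W_j\Delta_i^\top+E_{ji}$, and an imputed block equals $W_jL_i^\top+(F_j-W_j)L_i^\top$. Because $\|W_1\|\|\Delta\|=O_p(a)$, we obtain
$$\widehat Z=WL^\top-X+O_p(a+\sqrt{nq}/n_1),\qquad X=(D_1W\Delta_1^\top,\dots,D_KW\Delta_K^\top).\tag{S.4}$$
In particular, $\widehat Z=W\Lambda^\top+O_p(a+s)$.

**Lemma 2.** *Let $M$ have rank $r$, and let $\delta=\|T\|/\sigma_r(M)\to0$, where $\sigma_l$ denotes the $l$th singular value. Uniformly in $l$,*
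$$\sigma_{r+l}(M+T)=\sigma_l(P_M^\perp TP_{M^\top}^\perp)+O(\delta\|T\|).$$

*Proof.* In bases adapted to $M$, write $M+T$ in blocks $A_{11},A_{12},A_{21},A_{22}$, with $A_{11}$ of size $r\times r$. Block elimination reduces it to $\operatorname{diag}(A_{11},A_{22}-A_{21}A_{11}^{-1}A_{12})$, using triangular factors of the form $I+O(\delta)$. These change each singular value by a factor $1+O(\delta)$. The first block supplies the $r$ largest singular values, and $A_{21}A_{11}^{-1}A_{12}=O(\delta\|T\|)$. ∎

### S2. Proof of Theorem 1

(i) The claims on $\mu_1,\dots,\mu_{r+1}$ follow from $\widehat Z=W\Lambda^\top+O_p(a+s)$ and Weyl's inequality.

Next, replace each block $X_{1i}=0$ by $o_{2i}W_1\Delta_i^\top$. This changes $X$ by $O_p(a)$ and treats group 1 as part of group 2. The resulting matrix $WL^\top-X$ has rank at most $rm$, so (S.4) gives the bound on $\mu_{rm+1}$.

Let $\mathcal K=\bigoplus_i\operatorname{col}(\Lambda_i,\Delta_i)\subset\mathbb R^q$. The rows of $\widehat Z-E^\circ$ lie in $\mathcal K$. Thus,
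$$\|\widehat ZP_{\mathcal K}^\perp\|=O_p(a),\tag{S.5}$$
and $\sigma_{2Kr+1}(\widehat Z)=O_p(a)$.

Finally, for $j\ge2$, (2.1) gives $\widehat Z_j=Z_{jO_j}T_j$, where $\|T_j\|=O_p(1)$ and $L_{O_j}^\top T_j=L^\top$. Hence, $\widehat Z_j=W_j\Lambda_{O_j}^\top T_j+O_p(a)$. Since $\Lambda_{O_2}^\top T_2=\Lambda^\top+O_p(\|\Delta\|)$, we also have $\widehat Z_1=W_1\Lambda_{O_2}^\top T_2+O_p(a)$. Therefore, $\sigma_{(k-1)r+1}(\widehat Z)=O_p(a)$.

(ii) Now $\pi_1=0$, and the remainder in (S.4) is $o_p(s)$. From $XL=\sum_iD_iW\Delta_i^\top L_i$ and Lemma 1,
$$\|XP_L\|=O_p(\sqrt n+\sqrt{nq}/n_1)=o_p(s).$$
Lemma 2, with $M=WL^\top$, therefore gives $\sigma_{r+l}(\widehat Z)=\sigma_l(P_W^\perp X)+o_p(s)$. Furthermore,
$$XX^\top/s^2=n^{-1}\sum_i\tau_iD_iW\Sigma_1^{-1}W^\top D_i+o_p(1).$$
Use the orthonormal basis $\operatorname{diag}\{W_j(W_j^\top W_j)^{-1/2}\}$ of $\mathcal W=\bigoplus_j\operatorname{col}(W_j)$. The coordinates of $W/\sqrt n$ and $D_iW/\sqrt n$ converge to $G$ and $J_iG$. This proves that $n_1\mu_{r+l}$ converges to the $l$th eigenvalue of $\Theta$. The columns of $(G,J_1G,\dots,J_KG)$ span a space of dimension $rm$, so $\Theta$ has rank $rm-r$.

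A unit vector $u$ in the leading $rm$-dimensional left singular space can now be written as $u=\widehat Zv$, with $\|v\|=O_p(1/s)$. By (S.4), $u=Wc_0-Xv+o_p(1)$, where $c_0=L^\top v$. Here $Xv\in\mathcal F$ and $\|Xv\|=O_p(1)$. It follows that $\|c_0\|=O_p(n^{-1/2})$, and so $\|W_1c_0\|=o_p(1)$. Thus, $u$ is within $o_p(1)$ of $\mathcal F$, uniformly in $u$. The two spaces have equal dimension, which proves the claim on projections.

(iii) Let $p=(\sqrt{\pi_j})_j$, and let $p_i=\sqrt{\tau_i}(I-pp^\top)(o_{ji}\sqrt{\pi_j})_j$. Then $\Theta=(\sum_ip_ip_i^\top)\otimes I_r$, and $p_i^\top p_{i'}=\sqrt{\tau_i\tau_{i'}}\operatorname{Cov}(o_i,o_{i'})$. ∎

### S3. Proof of Theorem 2

Put $V(t)=\sum_{l>t}\mu_l$ and $T=\widehat Z-W\Lambda^\top$. The matrix $T-E^\circ$ has bounded rank, and both it and $T$ have norm $o_p(\sqrt{nq})$. By the law of large numbers, $\|T\|_F^2/(nq)\xrightarrow{p}\bar\tau$. For fixed $t\ge r$, Weyl's inequality gives
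$$\|T\|_F^2-(t+r)\|T\|^2\le nqV(t)\le\|T\|_F^2.$$
Hence, $V(t)\xrightarrow{p}\bar\tau$.

The criterion is decreasing up to $t=r$ with probability tending to one, because $\mu_r$ has order one and $V(0)=O_p(1)$. For $t>r$,
$$IC(t)-IC(t-1)=\frac{\log N}{N}-\log\Big\{1+\frac{\mu_t}{V(t)}\Big\}=\frac{\log N}N-\frac{\mu_t}{\bar\tau}\{1+o_p(1)\}.$$
Parts (i)–(iii) follow by substituting the conclusions of Theorem 1. Note that $c<\infty$ implies $n_1=o(N)$, and that $m=k-1$ implies $m^*=m$.

For (iv), the inequality $V(t)\le2N\mu_{t+1}$ shows that $1/\mu_t=O_p(N)$ for every fixed $t$. The ratios at $t<r$ are $O_p(1)$. If $n_1/\sqrt N\to\infty$, the ratio at $r$ has order at least $\min(n_1,N)$. This dominates the later ratios, which are $O_p(1+N/n_1)$.

Suppose instead that $n_1/\sqrt N\to0$ and $m=k-1$. The ratio at $rm$ has order at least $N/n_1$. All other ratios are $O_p(n_1)$, and $n_1=o(N/n_1)$. ∎

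### S4. Proof of Theorem 3

*Step 1: Linearization.* We have $\Delta=E_1^\top U_1(W_1^\top U_1)^{-1}$ and $P_{W_1}U_1(W_1^\top U_1)^{-1}=W_1(W_1^\top W_1)^{-1}$. Lemma 1 therefore gives
$$\Delta=\Delta^\circ+O_p(n^{-1/2}),\qquad\Delta^\circ=E_1^\top W_1(W_1^\top W_1)^{-1}.\tag{S.6}$$
Both $\Delta^\circ$ and $\Lambda_i^\top\Delta_i^\circ$ are $O_p(1)$. The identity in (S.3) then gives $F=W+\Gamma+O_p(n^{-1/2})$, where $\Gamma_j=E_{jO_j}\Lambda_{O_j}(\Lambda_{O_j}^\top\Lambda_{O_j})^{-1}=O_p(1)$.

Let $R^\circ$ equal $E-W\Delta^{\circ\top}-\Gamma\Lambda^\top$ on the observed blocks, and zero elsewhere. By (S.2),
$$\widehat Z=W\Lambda^\top+W\Delta^{\circ\top}+\Gamma\Lambda^\top+R^\circ+O_p(1).$$
The leading $r$ singular values have order $n$. Lemma 2 gives $\sigma_{r+l}(\widehat Z)=\sigma_l(P_W^\perp R^\circ P_\Lambda^\perp)+O_p(1)$.

*Step 2: A bordered matrix.* Let $\mathcal L=\bigoplus_i\operatorname{col}(\Lambda_i)$. Choose orthonormal bases of $\mathcal W\oplus\mathcal W^\perp$ and $\mathcal L\oplus\mathcal L^\perp$ that respect the groups and sources. Then
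$$P_W^\perp R^\circ P_\Lambda^\perp=\begin{pmatrix}O_p(1)&A\\B&E^*\end{pmatrix}.$$
The corner is a bounded linear function of the fixed-dimensional Gaussian matrix $P_{\mathcal W}EP_{\mathcal L}$. The blocks $A$, $B$, and $E^*$ depend only on $P_{\mathcal W}EP_{\mathcal L}^\perp$, $P_{\mathcal W}^\perp EP_{\mathcal L}$, and $P_{\mathcal W}^\perp EP_{\mathcal L}^\perp$, respectively. They are therefore independent. The block $E^*$ is distributed as $E^\circ$ with $r$ rows removed from each group and $r$ columns removed from each source.

The columns of $A$ are independent centered Gaussian vectors. Before $P_W^\perp$ is applied, a column from source $i$ has $j$th block
$$o_{ji}\{\eta_j-(W_j^\top W_j)^{1/2}(W_1^\top W_1)^{-1/2}\eta_1\},$$
where the $\eta_j$ are independent $N(0,I_r)$ vectors. Its covariance converges to $J_i+J_iG(\pi_1\Sigma_1)^{-1}G^\top J_i$.

The rows of $B$ are also independent centered Gaussian vectors. Before $P_\Lambda^\perp$ is applied, a row from group $j$ is the residual from projecting a standard Gaussian vector in $\bigoplus_{i\in O_j}\operatorname{col}(\Lambda_i)$ onto $\Lambda_{O_j}$. Its covariance is therefore dominated by the coordinate projection onto the sources in $O_j$.

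*Step 3: Counting.* We reduce to a fixed-dimensional matrix, as in Benaych-Georges and Nadakuditi (2012). Divide the bordered matrix by $\sqrt n$, form its symmetric dilation, and subtract $xI$. The block belonging to $E^*$ is negative definite with probability tending to one. By Sylvester's law of inertia, the number of positive eigenvalues equals that of the Schur complement of this block.

Apart from $-xI+o_p(1)$, the entries of the Schur complement are quadratic or bilinear forms in $A/\sqrt n$ and $B/\sqrt n$. Their coefficient matrix is the resolvent of the dilation of $E^*/\sqrt n$, which is bounded with probability tending to one. Given $E^*$, their variances are then $O(1/n)$, and the mixed terms have mean zero. Taking conditional means, the Schur complement equals
$$\operatorname{diag}\{C(x)-xI,\;C_n'(x)-xI\}+o_p(1).$$
By Step 2 and (3.1),
$$\|C_n'(x)\|\le\max_i\sum_j\pi_jo_{ji}h_j(x)=\max_i\{x-1/g_i(x)\}<x.$$
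Thus, only $C(x)$ contributes. Its count is constant in a neighborhood of $x$, so the $O_p(1)$ error in Step 1 has no effect. ∎

### S5. Proof of Theorem 4

(i) Put $\delta=n_1^{-1/2}+N^{-1/2}$, so that $\widehat Z=W\Lambda^\top+O_p(\delta\sqrt{nq})$. Let $H_0=W^\top U/\sqrt n$. Wedin's theorem gives $H_0^{-1}=O_p(1)$, and
$$\widehat\Lambda_O=\Lambda_OH_0+O_p(\delta\sqrt q),\qquad\widehat\alpha=H_0^\top\alpha+U^\top\varepsilon/\sqrt n.$$
Hence, $\|b\|=O_p(q^{-1/2})\|\widehat\alpha\|$. The identity $\widehat\Lambda_O^\top b=\widehat\alpha$ yields
$$H_0^\top(\Lambda_O^\top b-\alpha)=U^\top\varepsilon/\sqrt n+O_p(\delta)\|\widehat\alpha\|.$$
These $O_p$ factors depend only on $E$. Since $\widehat y-\alpha^\top w=w^\top(\Lambda_O^\top b-\alpha)+e_O^\top b$, the risk is $O_p(\delta^2)$.

(ii) Let $S=\widehat Z^\top\widehat Z$, and let $\mathcal V$ be its leading $rm$-dimensional eigenspace. By Theorem 1, the eigenvalues of $S$ on $\mathcal V$ have order at least $s^2\asymp n^2/n_1$. We construct a unit vector $v\in\mathcal V$, depending only on $E$, such that
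$$\|(Sv)_O\|=O_p(\sqrt{nn_1}).\tag{S.7}$$
The bounds in Steps 1 and 2 are uniform over unit vectors $v\in\mathcal V$.

*Step 1: The complete cases.* Because $F_1L^\top=P_{U_1}Z_1$, we have $R_1=P_{U_1}^\perp Z_1$ and $R_1^\top F_1=0$. Lemma 1 gives $R_1=P_{U_1}^\perp E_1+O_p(\sqrt{n_1})$. By (S.1), $E_{1i}\Lambda_i/\sqrt q=O_p(\sqrt{n_1})$, and
$$P_{U_1}^\perp E_{1i}\Delta_i\sqrt{n_1/q}=q^{-1/2}P_{U_1}^\perp\{E_{1i}E_{1i}^\top-\operatorname{tr}(\Psi_{ii})I\}U_1H^{-1}=O_p(\sqrt{n_1}).$$
The Gram matrix of $(\Lambda_i/\sqrt q,\ \Delta_i\sqrt{n_1/q})$ has a positive definite limit, by Lemma 1. Thus, $\|R_1P_{\mathcal K}\|=O_p(\sqrt{n_1})$.

We can write $v=\widehat Z^\top u'$, with $\|u'\|=O_p(1/s)$. Then (S.5) gives $\|P_{\mathcal K}^\perp v\|=O_p(\sqrt{n_1/n})$. Since $\|R_1\|=O_p(\sqrt n)$, it follows that
$$\|R_1v\|=O_p(\sqrt{n_1}).\tag{S.8}$$

*Step 2: The incomplete cases.* For any $f\in\mathbb R^q$, (S.2) gives
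$$(Sf)_i=L_iF^\top\widehat Zf+\sum_{j\ge2:\,i\in O_j}R_{ji}^\top\widehat Z_jf+R_{1i}^\top R_1f.\tag{S.9}$$
For $j\ge2$, both $R_j$ and $\widehat Z_j$ equal $Z_{jO_j}$ times an $O_p(1)$ matrix. Hence, $P_{W_j}^\perp R_j$ and $P_{W_j}^\perp\widehat Z_j$ are $O_p(\sqrt n)$.

Let $\mathcal T_i$ be spanned by the columns of $L_i$ and of the matrices $R_{ji}^\top W_j$, for $j\ge2$ with $i\in O_j$. Its dimension is at most $r(1+d_i)$. Let $Q_i=P_{\mathcal T_i}^\perp$. Then $Q_iR_{ji}^\top=Q_iR_{ji}^\top P_{W_j}^\perp$, and so
$$\|Q_i(Sf)_i\|\le O_p(\sqrt n)\Big(\sum_{j\ge2:\,i\in O_j}\|P_{W_j}^\perp\widehat Z_jf\|+\|R_1f\|\Big).\tag{S.10}$$
The right-hand side is $O_p(n)\|f\|$. Taking $f\in\mathcal V$ with $Sf=v$ gives
$$\|Q_iv_i\|=O_p(n/s^2)=O_p(n_1/n).\tag{S.11}$$

*Step 3: Choice of $v$.* In case (b), impose
$$L^\top v=0,\qquad v_i\perp\mathcal T_i\ \ (i\in O^+),\qquad (Sv)_i\perp\mathcal T_i\ \ (i\in O).$$
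These are fewer than $rm$ linear constraints, so a unit solution exists in $\mathcal V$. If $j\ge2$ and $O_j$ meets $O$, then $\widehat Z_jv=R_{jO_j}v_{O_j}$, and (S.11) gives $\|v_{O_j}\|=O_p(n_1/n)$. By (S.8) and (S.10), $\|(Sv)_O\|=O_p(n_1+\sqrt{nn_1})$, which proves (S.7).

In case (a), let $O=O_2$, and regard $O$ as a single source. This changes neither $\widehat Z$ nor $m$. Impose the $3r<rm$ constraints
$$L^\top v=0,\qquad W_2^\top R_{2O}v_O=0,\qquad L_O^\top(Sv)_O=0.$$
Because $R_{2O}L_O=0$, the first two imply $P_{L_O}^\perp v_O=Q_Ov_O$ and $\widehat Z_2v=P_{W_2}^\perp R_{2O}Q_Ov_O$. Applying $P_{L_O}^\perp$ to (S.9), and using the third constraint, gives
$$(Sv)_O=R_{2O}^\top P_{W_2}^\perp R_{2O}Q_Ov_O+P_{L_O}^\perp R_{1O}^\top R_1v.$$
Now (S.7) follows from (S.8) and (S.11).

*Step 4: The risk.* The unit vector $u=\widehat Zv/\|\widehat Zv\|$ lies in $\operatorname{col}(U)$ for every $t\ge rm$. By (S.7),
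$$\|(\widehat Z^\top u)_O\|=O_p(\sqrt{nn_1}/s)=O_p(n_1/\sqrt n).$$
Whenever (2.2) is defined, $\widehat\Lambda_O^\top b=\widehat\alpha$ implies $(\widehat Z^\top u)_O^\top b=u^\top Y$. Moreover, $\mathbb E\{(u^\top Y)^2\mid E\}\ge\sigma^2$. The Cauchy–Schwarz inequality therefore gives
$$\mathcal R_O(t)\ge\lambda_{\min}(\Psi)\,\mathbb E(\|b\|^2\mid E)\ge\frac{\lambda_{\min}(\Psi)\sigma^2}{\|(\widehat Z^\top u)_O\|^2}.$$
This proves the bound. If $n_1=o(\sqrt n)$, Theorem 2(iii) gives $\widehat r\ge rm$ with probability tending to one. ∎

### S6. Proof of Theorem 5

(i) The matrix $\overline Z$ is obtained from (2.1) with loadings $\widehat P_iL_i$. Each source is observed on a positive fraction of the subjects, so Wedin's theorem gives $\|\widehat P_i-P_{\Lambda_i}\|=O_p(N^{-1/2})$. By Lemma 1, $P_{\Lambda_i}\Delta_i=O_p(1)$. Therefore,
$$\widehat P_iL_i-\Lambda_i=(\widehat P_i-P_{\Lambda_i})L_i+P_{\Lambda_i}\Delta_i=O_p(\sqrt{q/N}).$$
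The identity in (S.3), with these loadings, shows that the scores have error $O_p(a/\sqrt q)$. Each imputed block thus has error $O_p(a)$, which proves the norm bound. The $(r+1)$th normalized eigenvalue of $\overline Z$ is then $O_p(1/N)$, and the argument in S3 gives consistency of both estimators. The proof of Theorem 4(i), with $\delta=N^{-1/2}$, gives the risk bound.

(ii) Let $W_{[i]}$ and $E_{[i]}$ be the factors and the source-$i$ errors of all subjects who observe source $i$. Apply (S.6) to this fully observed submatrix. The range of $\widehat P_i$ is $\operatorname{col}(\Lambda_i+\Delta_i^*)$, where
$$\Delta_i^*=E_{[i]}^\top W_{[i]}(W_{[i]}^\top W_{[i]})^{-1}+O_p(n^{-1/2}).$$
Since $(\Lambda_i+\Delta_i^*)^\top(\Delta_i-\Delta_i^*)=O_p(1)$, we have $\widehat P_iL_i=\Lambda_i+\Delta_i^*+O_p(n^{-1/2})$.

The argument in S4 now applies, with the leading term of $\Delta_i^*$ in place of $\Delta_i^\circ$. Outside the $O_p(1)$ corner, only $A$ changes. Before $P_W^\perp$ is applied, a column of $A$ from source $i$ is now the residual of an orthogonal projection onto $W_{[i]}$. Its covariance is dominated by the coordinate projection onto the groups that observe $i$. The matrix replacing $C(x)$ therefore has norm at most
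$$\max_j\sum_i\gamma_io_{ji}g_i(x)=\max_j\{x-1/h_j(x)\}<x.$$
The Schur complement is thus negative definite with probability tending to one. ∎

## References

Ahn, S. C. and Horenstein, A. R. (2013). Eigenvalue ratio test for the number of factors. *Econometrica* **81**, 1203–1227.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* **70**, 191–221.

Bai, J. and Ng, S. (2021). Matrix completion, counterfactuals, and factor analysis of missing data. *Journal of the American Statistical Association* **116**, 1746–1763.

Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability* **33**, 1643–1697.

Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* **234**, 419–487.

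Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* **111**, 120–135.

Breitung, J. and Eickmeier, S. (2011). Testing for structural breaks in dynamic factor models. *Journal of Econometrics* **163**, 71–84.

Cahan, E., Bai, J. and Ng, S. (2023). Factor-based imputation of missing values and covariances in panel data of large dimensions. *Journal of Econometrics* **233**, 113–131.

Jin, S., Miao, K. and Su, L. (2021). On factor models with random missing: EM estimation, inference, and cross validation. *Journal of Econometrics* **222**, 745–777.

Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Liu, Z., Tian, Y. and Tang, W. (2026). Representation learning with blockwise missingness and signal heterogeneity. arXiv:2602.11511.

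Moon, H. R. and Weidner, M. (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* **83**, 1543–1579.

Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *The Review of Economics and Statistics* **92**, 1004–1016.

Shlyakhtenko, D. (1996). Random Gaussian band matrices and freeness with amalgamation. *International Mathematics Research Notices* **1996**, 1013–1025.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* **54**, 295–309.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press, Cambridge.

Xiong, R. and Pelger, M. (2023). Large dimensional latent factor modeling with missing observations and applications to causal inference. *Journal of Econometrics* **233**, 271–301.

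Zeng, P., Zeng, Y. and Zhu, L. (2026). Missingness-adaptive factor identification in high-dimensional data. arXiv:2604.18497.

Zhang, Y., Tang, N. and Qu, A. (2020). Imputed factor regression for high-dimensional block-wise missing data. *Statistica Sinica* **30**, 631–651.

Zheng, R., De, D. and Kunisky, D. (2026). Global synchronization for multi-source data integration under blockwise missing patterns. arXiv:2609.38141.
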